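\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\hfnrm}[1]{\nrm{#1}_{1/2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spec}{spec}

\title{Finding minima by noisy comparisons:\\ commute times and the half-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

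\begin{abstract}
We determine, up to universal constants, how many noisy comparisons are needed to
approximately minimize an arbitrary function on a finite connected graph. A query to an
edge returns the difference of the values at its endpoints, with independent subgaussian
noise on the scale of the edge's length. For $n\ge2$ vertices, accuracy $\eps$ and failure
probability $\delta\le1/4$, the answer is $n+H^*\eps^{-2}\log(1/\delta)$. Here $H^*$ is the
largest value of a network version of the half-norm, the quantity that governs the learning
of discrete distributions in total variation. For unit lengths, $H^*$ is within constants
of the smallest worst-case commute time of a reversible walk on the graph. Thus the union
bound over the alternatives, long known to be avoidable for multi-armed bandits, is
avoidable on every graph. We deduce the comparison complexity of Lipschitz minimization on
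every Borel subset of $\ell_2$, up to constant factors in the count and in the accuracy,
and a version for arbitrary priors at constant confidence. On cubes of fixed dimension, the
best accuracy after $m$ queries has the order of the Wasserstein error of $m$ uniform
samples, which is $\sqrt{\log m/m}$ in the plane. The proof rests on an entropy bound for
truncated Green functions that holds in every finite network.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Selecting a nearly best alternative from noisy measurements is a basic task in statistics
and learning. If each of $n$ alternatives can be measured directly with unit noise, then
$O(n/\eps^2)$ measurements estimate every value with standard error $\eps$. Making all the
estimates accurate at once costs an extra factor of $\log n$. Selection does not need this
factor: an $\eps$-optimal alternative can be found with probability $1-\delta$ from
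\begin{equation}
\label{eq:classical}
\Theta\big(n\,\eps^{-2}\log(1/\delta)\big)
\end{equation}
adaptive measurements \cite{EMM,MT}.

Often only differences can be measured, and only between certain pairs, or with a precision
that depends on the pair. This is the case for paired comparisons, for simulation with
common random numbers, and for optimization from stochastic gradients. The variance of an
estimated difference is then an effective resistance \cite{BH}. If $R^*$ is the largest
resistance under the best allocation of a unit budget, a union bound shows that
\begin{equation}
\label{eq:union}
O\big(n+R^*\eps^{-2}\log(n/\delta)\big)
\end{equation}
measurements suffice. The argument behind \eqref{eq:classical} does not remove this
$\log n$, because it relies on the cost being halved when half of the alternatives are
discarded. On a planar grid, a scattered half of the vertices costs about as much to
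measure as all of them.

A second question comes from distribution learning. Cohen, Kontorovich and Wolfer
\cite{CKW} showed that the half-norm $\hfnrm{\pi}=(\sum_a\sqrt{\pi(a)})^2$, suitably
truncated, takes the place of the support size in learning a discrete distribution $\pi$ in
total variation. They noted that the same function is an optimal regularizer for bandits
\cite{ZS}, and asked for a deeper connection.

\paragraph{Our contributions.}
We show that the factor $\log n$ in \eqref{eq:union} can be removed on every graph, and
that the resulting bound is optimal (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Finding
a nearly best vertex therefore costs the same, up to constants, as giving each vertex an
estimate with standard error $\eps$.

The complexity is the maximum of a functional $H(\pi)$ over distributions on the vertices.
Theorem~\ref{thm:half} identifies $H$ as an extension of the half-norm to networks, which
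also bounds the Wasserstein error of the empirical measure. For Lipschitz functions on
subsets of Hilbert space, Theorems~\ref{thm:lip} and~\ref{thm:prior} express through $H$ both
the worst-case complexity and, at constant confidence, the complexity under an arbitrary
prior. This answers the question of \cite{CKW} for pure exploration. We do not treat
cumulative regret.

The main tool is Lemma~\ref{lem:entropy}. It says that the Green functions of a network,
truncated at or below their values at one common vertex, form a class of polynomial metric
entropy, with constants that do not depend on the network.

\paragraph{Definitions, notation and setting.}
The letters $c$ and $C$, without subscripts, denote positive universal constants that may
change from line to line. We write $s\wedge t=\min\{s,t\}$.

A \emph{graph} $\Gamma=(V,E,\ell)$ is finite and connected, with $n=|V|\ge2$ and known edge
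lengths $\ell_e>0$. Each edge $e=(x,y)$ is oriented arbitrarily, and
$\nabla_ef=f(x)-f(y)$. An \emph{oracle} for an unknown $f\colon V\to\R$ answers a query to
$e$ with $\nabla_ef+\xi$. The noise variables $\xi$ are independent, their law depends only
on $e$ and the oracle, and $\E e^{s\xi}\le e^{s^2\ell_e^2/2}$ for all $s\in\R$. The
\emph{Gaussian oracle} has $\xi\sim N(0,\ell_e^2)$. An algorithm with \emph{budget} $m$ makes
at most $m$ adaptive queries and outputs a vertex $\hat a$. We denote by
$m^*(\Gamma;\eps,\delta)$ the least budget for which some algorithm satisfies
$\PP(f(\hat a)>\min f+\eps)\le\delta$ for every $f$ and every oracle.

A \emph{design} is a strictly positive probability vector $q$ on $E$. It turns $\Gamma$ into
an electrical network with conductances $c_e=q_e/\ell_e^2$, and with energy and effective
resistance
\[
\calE(u,v)=\sum_{e}c_e\nabla_eu\,\nabla_ev,\qquad \calE(u)=\calE(u,u),\qquad
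R_q(a,b)=\sup_u\big\{2(u(a)-u(b))-\calE(u)\big\}.
\]
The resistance is a metric on $V$. As a function of the conductances it is convex,
non-increasing and homogeneous of degree $-1$; see \cite{LP} for background. The
\emph{network half-norm} of a distribution $\pi$ on $V$ is
\begin{equation}
\label{eq:H}
H(\pi)=\inf_qH_q(\pi),\qquad H_q(\pi)=\frac12\sum_{a,b}\pi(a)\pi(b)R_q(a,b).
\end{equation}
We put $H^*=\sup_\pi H(\pi)$ and $R^*=\inf_q\max_{a,b}R_q(a,b)$. For unit lengths,
$2R_q(a,b)$ is the commute time between $a$ and $b$ of the walk with edge weights $q$
\cite{CRRST}.

In the \emph{Lipschitz setting}, the domain is a Borel set $X\subseteq\ell_2$ with the induced
metric $d$. Any two distinct points form an edge of length $d(x,y)$, and the unknown $f$ is
$1$-Lipschitz. Given an algorithm and $\eps>0$, let $p(a)$ be the supremum of
$\PP(f(\hat a)>f(a)+\eps)$ over all such $f$ and all oracles. The function $p$ is lower
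semicontinuous. For nonempty $A\subseteq X$, let $m^*(A;\eps,\delta)$ be the least budget
that allows $p\le\delta$ on $A$. For a distribution $\pi$ on $X$, let $m^*(\pi;\eps,\delta)$ be
the least budget that allows $\int p\,d\pi\le\delta$. The latter condition guarantees failure
probability at most $\delta$ for any random $f$ with a minimizer of law $\pi$.

For a finitely supported $\nu$ on $X$, we compute $H(\nu)$ in the complete graph on its
support, with $H=0$ for a point mass. Finally, $W_1$ is the Wasserstein distance (for the
shortest-path metric in the case of a graph), and $\widehat\pi_m$ is the empirical measure of
$m$ independent draws from $\pi$.

\paragraph{Related work.}
The bound \eqref{eq:classical} corresponds to a star, and has analogues for comparisons on
the complete graph \cite{FOPS}. General graphs are an instance of transductive linear
bandits. In the worst case, the bounds from that theory contain either the logarithm of the
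number of alternatives \cite{SLM,FJJR} or a squared Gaussian width \cite{KJKJ}. For unit
lengths, the squared width is within constants of a cover time \cite{DLP}, and
Appendix~\ref{app:nonadaptive} shows that it is the true cost of a fixed design. Our result
says that adaptivity replaces the cover time by the commute time. We know of no earlier
characterization up to constants that holds for all graphs.

Resistances are known to govern estimation from relative measurements and paired
comparisons \cite{BH,HOS}. Their minimization over designs, with its optimality conditions
and duality, is studied in \cite{GBS}, and Theorem~\ref{thm:half}(a) is a duality of that
kind. Bounding a transport cost by an electrical energy, as in Theorem~\ref{thm:half}(c), is
a familiar device in random matching \cite{AST}. Our lower bounds use the standard change of
measure \cite{KCG}. The geometric schedule in our algorithm is inherited from median
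elimination \cite{EMM}. The comparison of nearby starting points of a Markov chain in
Lemma~\ref{lem:entropy} is in the spirit of \cite{BDKY}.

For Lipschitz functions on $[0,1]^D$, single noisy evaluations give accuracy
$m^{-1/(D+2)}$, up to logarithms \cite{KSU}. The benefit of two-point feedback has mostly
been studied for convex functions \cite{ADX,DJWW}; we assume no convexity. The price of
favoring some arms over others under cumulative regret is determined in \cite{Lat}. Bayesian
best-arm identification with a prior on the whole vector of means is treated in
\cite{Shape}, whereas we fix only the law of the minimizer.

\section{Main results}
\label{sec:main}

Our main result removes the union bound from \eqref{eq:union}:

\begin{theorem}
\label{thm:upper}
For every graph $\Gamma$, all $\eps>0$ and all $\delta\in(0,1/4]$,
\[
m^*(\Gamma;\eps,\delta)\le C\Big(n+\frac{H^*}{\eps^2}\log\frac1\delta\Big).
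\]
\end{theorem}

Given the design, the algorithm needs only the Green function of the network, and runs in
time polynomial in $n$ and the budget. The bound is tight for each individual graph:

\begin{theorem}
\label{thm:lower}
For every graph $\Gamma$, all $\eps>0$ and all $\delta\in(0,1/4]$,
\[
m^*(\Gamma;\eps,\delta)\ge c\Big(n+\frac{H^*}{\eps^2}\log\frac1\delta\Big).
\]
This holds already for the Gaussian oracle.
\end{theorem}

The next statement explains the name of $H$, and relates it to learning and to commute
times.

\begin{theorem}
\label{thm:half}
Let $\pi$ be a distribution on the vertices of a graph.
\begin{enumerate}
\item[(a)] $H(\pi)=\sup_F\hfnrm{\spec\Cov_\pi(F)}$. The supremum is over the maps
$F\colon V\to\ell_2$ with $\nrm{\nabla_eF}\le\ell_e$ for all $e$, and $\spec$ denotes the
sequence of eigenvalues.
\item[(b)] For the complete graph with unit lengths,
$\frac12\big(\hfnrm{\pi}^{1/2}-1\big)^2\le H(\pi)\le\hfnrm{\pi}$.
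\item[(c)] $\E\,W_1(\widehat\pi_m,\pi)\le\sqrt{H(\pi)/m}$ for all $m\ge1$.
\item[(d)] $2H^*\le R^*\le8H^*$.
\end{enumerate}
\end{theorem}

In case (b), $W_1$ is the total variation distance, and (c) recovers the half-norm bound for
learning discrete distributions.

We turn to the Lipschitz setting. For $A\subseteq X$ and $s>0$, let $\Phi_s(A)$ be the
supremum of $H(\nu)$ over the distributions $\nu$ supported on finite subsets of $A$ whose
points are at mutual distance at least $s$. The constants below depend neither on $X$ nor
on its dimension.

\begin{theorem}
\label{thm:lip}
For all nonempty $A\subseteq X$, $\eps>0$ and $\delta\in(0,1/4]$,
\[
c\,\frac{\Phi_{50\eps}(A)}{\eps^2}\log\frac1\delta
\;\le\;m^*(A;\eps,\delta)\;\le\;
C\,\frac{\Phi_{\eps/2}(A)}{\eps^2}\log\frac1\delta .
\]
\end{theorem}

The upper bound applies in particular when each query evaluates a fresh random
$1$-Lipschitz function with mean $f$ at two points. The lower bound is proved for the
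Gaussian comparison oracle, and we make no claim about richer oracles.

A prior with infinite support has to be truncated. Let $H_{s,\eta}(\pi)$ be the infimum of
$H(\nu)$ over the finitely supported $\nu$ on $X$ that can be coupled with $\pi$ so that the
two points are more than $s$ apart with probability at most $\eta$.

\begin{theorem}
\label{thm:prior}
For every distribution $\pi$ on $X$, all $\eps>0$ and all $\delta\in(0,1/4]$,
\[
c\,\frac{H_{50\eps,\,4\delta}(\pi)}{\eps^2}
\;\le\;m^*(\pi;\eps,\delta)\;\le\;
C\,\frac{H_{\eps/2,\,\delta/4}(\pi)}{\eps^2}\cdot\frac{\log(1/\delta)}{\delta}.
\]
\end{theorem}

For fixed $\delta$, the two sides differ by a constant factor and by constants in the
truncation. We do not claim that the dependence on $\delta$ is sharp here. The set $\N$ with
the discrete metric embeds isometrically in $\ell_2$. There, for $s<1$, the truncation ranges
over a total variation ball of radius $\eta$. By Theorem~\ref{thm:half}(b), the cost of
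finding a good arm among countably many, at constant confidence and for $\eps<1/50$, is thus
governed by a truncated half-norm of the prior divided by $\eps^2$. This is the form that
the sample complexity of learning takes in \cite[Theorem~2.5]{CKW}.

More generally, learning is never harder than searching, and on cubes the two have the same
cost:

\begin{corollary}
\label{cor:cube}
\begin{enumerate}
\item[(a)] If $m\ge\max\{1,m^*(X;\eps,1/4)\}$, then $\E\,W_1(\widehat\pi_m,\pi)\le C\eps$ for
every distribution $\pi$ on $X$.
\item[(b)] For $X=[0,1]^D$ and $m\ge2$, the infimum of the $\eps$ with $m^*(X;\eps,1/4)\le m$
is, up to factors depending only on $D$,
\[
m^{-1/2}\quad(D=1),\qquad\sqrt{\log m/m}\quad(D=2),\qquad m^{-1/D}\quad(D\ge3).
\]
\end{enumerate}
\end{corollary}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

The proof has a geometric part, Lemma~\ref{lem:entropy}, and an algorithmic part,
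Lemma~\ref{lem:alg}.

Fix a network and a root $o\in V$. The \emph{Green function} $G_a$ is defined by $G_a(o)=0$
and $\calE(G_a,u)=u(a)-u(o)$ for all $u$. It satisfies
\[
G_a(b)=G_b(a)=\calE(G_a,G_b),\qquad 0\le G_a\le G_a(a)=R(a,o),
\]
where $R$ is the effective resistance. For $0\le s\le t$, the function
$v=G_a\wedge t-G_a\wedge s$ is a non-decreasing $1$-Lipschitz function of $G_a$. Hence
$(\nabla_ev)^2\le\nabla_ev\,\nabla_eG_a$ on every edge, and
\begin{equation}
\label{eq:trunc}
\calE(G_a\wedge t-G_a\wedge s)\le v(a)\le t-s .
\end{equation}
For a vertex $x$, define
\[
\calU_x=\{G_a\wedge t:\ a\in V,\ 0\le t\le G_a(x)\}.
\]
If we think of $\{G_a\ge t\}$ as a ball around $a$, then $\calU_x$ is indexed by all the balls
that contain $x$.

\begin{lemma}[Entropy of truncated Green functions]
\label{lem:entropy}
Suppose that $R(a,o)\le1$ for all $a$. For every vertex $x$ and every $\eta\in(0,1)$, the
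class $\calU_x$ can be covered by $14\eta^{-6}$ balls of radius $6\sqrt\eta$ in the norm
$\calE^{1/2}$.
\end{lemma}

\begin{proof}
Fix $t\in[\eta,1]$. Let $B$ be a set of $N\ge1$ vertices with $G_a(x)\ge t$ for $a\in B$. Write
$u_a=G_a\wedge t$, and suppose that
\begin{equation}
\label{eq:sep}
\calE(u_a-u_b)>24\eta\qquad\text{for all distinct }a,b\in B.
\end{equation}
We show that $N\le13\eta^{-5}$. This is enough. By \eqref{eq:trunc}, rounding the truncation
level down to a multiple of $\eta$ moves an element of $\calU_x$ by at most $\sqrt\eta$. We may
then take as centers the zero function and, for each of the at most $1/\eta$ positive
multiples, a maximal family satisfying \eqref{eq:sep}.

Interpolate the functions $G_a$, $a\in B$, linearly along the edges, and split each edge into
resistors in series at the points where one of them crosses the level $t$. The interpolated
functions are the Green functions of the new network. By the series law, the energies in
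\eqref{eq:sep} can only increase. We may thus assume that no edge has $G_a<t$ at one end and
$G_a>t$ at the other. The hypothesis $R(a,o)\le1$ will be used only for $a\in B$.

\emph{Step 1: the Gram matrix.}
Let $M=(G_a(b))_{a,b\in B}$. Since $o\notin B$, this matrix is positive definite, and
$M_{aa}\le1$. The function $G_x\wedge t$ equals $t$ on $B$ and has energy at most $t$. For
$z\in\R^B$, the Cauchy--Schwarz inequality gives
\[
\Big(t\sum_az_a\Big)^2=\calE\Big(G_x\wedge t,\sum_az_aG_a\Big)^2\le t\,z^\top Mz .
\]
Taking in particular $z=M^{-1}\one$, we obtain
\begin{equation}
\label{eq:gram}
M\succeq t\,\one\one^\top,\qquad \one^\top M^{-1}\one\le1/t .
\end{equation}

\emph{Step 2: a family of Markov kernels on $B$.}
For $\lambda>0$, join each vertex of $B$ to $o$ by an extra edge of conductance $\lambda$. Let
$G_a^\lambda\ge0$ be the Green functions of this network, and put
$P_\lambda(a,b)=\lambda G^\lambda_a(b)$ for $a,b\in B$. This is the part of a unit current from
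$a$ to $o$ that uses the extra edge at $b$. So $P_\lambda$ is symmetric and entrywise
nonnegative, with row sums at most $1$. The defining equation of $G_a^\lambda$ reads
\begin{equation}
\label{eq:resolvent}
G_a^\lambda=G_a-\sum_{b\in B}P_\lambda(a,b)\,G_b .
\end{equation}
Evaluating on $B$ gives $P_\lambda/\lambda=M-P_\lambda M$, that is,
$P_\lambda=\lambda M(I+\lambda M)^{-1}$. In particular $P_\lambda\preceq\lambda M$ and
$0\preceq I-P_\lambda\preceq(\lambda M)^{-1}$. By \eqref{eq:gram},
\begin{equation}
\label{eq:mass}
P_\lambda(a,a)\le\lambda,\qquad\sum_{a,b}P_\lambda(a,b)\ge N-\frac1{\lambda t}.
\end{equation}
For a matrix $Q$, write $D_Q(a,b)=Q_{aa}+Q_{bb}-2Q_{ab}$. Let $\mu>0$, and let $Q$ be either
$P_\mu M$ or $P_\mu MP_\mu$. Then $Q$ commutes with $M$ and $0\preceq Q\preceq\mu M^2$. Hence
\begin{equation}
\label{eq:trace}
\frac12\sum_{a,b}P_\lambda(a,b)D_Q(a,b)\le\tr\big(Q(I-P_\lambda)\big)
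\le\frac\mu\lambda\tr M\le\frac\mu\lambda N .
\end{equation}

\emph{Step 3: a step of $P_{\eta^2}$ from $a$ usually lands where $G_a$ is almost $t$ or more.}
Take $\mu=\eta^3$ and $Q=P_\mu M=M-P_\mu/\mu$. Then $Q\le M$ entrywise, and
$Q\succeq t\,\one\one^\top-I/\mu$. Let $S=\{a:Q_{aa}<t-\eta\}$. As $Q$ is positive
semidefinite,
\[
(t-\eta)|S|^2\ge\sum_{a,b\in S}Q_{ab}\ge t|S|^2-|S|/\mu .
\]
So $|S|\le\eta^{-4}$, and $\sum_a(t-Q_{aa})_+\le\eta N+\eta^{-4}$. Moreover,
\[
(t-M_{ab})_+\le(t-Q_{ab})_+\le\tfrac12\big[(t-Q_{aa})_++(t-Q_{bb})_++D_Q(a,b)\big].
\]
Together with \eqref{eq:trace} for $\lambda=\eta^2$, this yields
\[
\sum_{a,b}P_{\eta^2}(a,b)(t-M_{ab})_+\le2\eta N+\eta^{-4}.
\]
Define
\[
v_a=\sum_bP_{\eta^2}(a,b)G_b,\qquad
\Delta_a=t-\calE(u_a,v_a)=t-\sum_bP_{\eta^2}(a,b)(M_{ab}\wedge t)\ge0 .
\]
The last estimate and \eqref{eq:mass} give
\begin{equation}
\label{eq:Delta}
\sum_a\Delta_a\le\eta^{-2}+2\eta N+\eta^{-4}\le2\eta N+2\eta^{-4}.
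\end{equation}

\emph{Step 4: comparing $u_a$ with $u_b$.}
For $w$ vanishing at $o$ we have $\calE(u_a,w)=\sum_{y\ne o}\omega_a(y)w(y)$, where
$\omega_a(y)=\sum_{z\sim y}c_{yz}(u_a(y)-u_a(z))$. We claim that $\omega_a$ is nonnegative and
supported on $\{G_a=t\}$. If $G_a(y)<t$, then $y\neq a$ and $u_a=G_a$ at $y$ and at its
neighbors, so $\omega_a(y)=0$. If $G_a(y)>t$, then $u_a=t$ at $y$ and at its neighbors, so again
$\omega_a(y)=0$. If $G_a(y)=t$, then $u_a$ is maximal at $y$, so $\omega_a(y)\ge0$.

By \eqref{eq:resolvent}, $v_a\le G_a$ everywhere. On the support of $\omega_a$ we therefore have
$v_a\le t$, and so $u_b\ge v_b\wedge t\ge v_a-|v_a-v_b|$. It follows that
\[
\calE(u_a,u_b)\ge\calE(u_a,v_a)-\calE(u_a,|v_a-v_b|)\ge t-\Delta_a-\calE(v_a-v_b)^{1/2},
\]
where we used $\calE(u_a)\le t\le1$ and $\calE(|w|)\le\calE(w)$. Since also $\calE(u_b)\le t$,
\begin{equation}
\label{eq:pair}
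\tfrac12\calE(u_a-u_b)\le\Delta_a+\calE(v_a-v_b)^{1/2}.
\end{equation}

\emph{Step 5: averaging.}
We sum \eqref{eq:pair} against $P_{1/4}(a,b)$. By \eqref{eq:sep}, \eqref{eq:mass} and
$t\ge\eta$, the left side is at least
\[
12\eta\,(N-4/t-N/4)\ge9\eta N-48 .
\]
The Gram matrix of the $v_a$ is $P_{\eta^2}MP_{\eta^2}$, so \eqref{eq:trace} gives
$\sum_{a,b}P_{1/4}(a,b)\calE(v_a-v_b)\le8\eta^2N$. By the Cauchy--Schwarz inequality and
\eqref{eq:Delta}, the right side is at most $2\eta N+2\eta^{-4}+3\eta N$. Thus
$4\eta N\le48+2\eta^{-4}$, and $N\le13\eta^{-5}$.
\end{proof}

The algorithm measures again, more precisely, the balls around whichever vertex currently
looks best. We will bound the error at that vertex by the noise attached to the edges at
which its balls end. No edge can play this role for long, because it soon gets measured
itself. This is what removes the selection bias.

\begin{lemma}[The algorithm]
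\label{lem:alg}
Let $m\in\N$, let $q$ be a design with $q_e\ge1/m$ for all $e$, and let
$\rho=\max_aR_q(a,o)$. There is an algorithm with budget $6m$ such that, for every $f$, every
oracle and every $r\ge4$,
\[
\big(\E(f(\hat a)-\min f)^r\big)^{1/r}\le C\sqrt{r\rho/m}.
\]
\end{lemma}

\begin{proof}
\emph{Description.}
Let $K$ be the least integer with $8^K>m$. For $0\le k\le K$, \emph{batch} $(e,k)$ consists of
$\lceil4^kq_em\rceil$ queries to $e$, and $Y_{e,k}$ is their average. We regard all batches as
drawn in advance, independently. The algorithm pays only for those that it opens.

First open $(e,0)$ for all $e$. For each level $k=1,\dots,K$, keep a set $E_k$ of
\emph{completed} edges, initially empty. Put $t_0(a)=0$ and, for $k\ge1$,
\[
t_k(a)=\max\{G_a(x):\ x\text{ is an endpoint of an edge not in }E_k\}.
\]
The current estimate at $a$ is
\begin{equation}
\label{eq:est}
\hat f(a)=\sum_{k=0}^{K-1}\sum_ec_e\,
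\nabla_e\big(G_a\wedge t_{k+1}(a)-G_a\wedge t_k(a)\big)\,Y_{e,k}.
\end{equation}
In each round $s=1,\dots,m$, do the following.
\begin{enumerate}
\item Choose a vertex $a_s$ that minimizes $\hat f$.
\item For each $k=1,\dots,K$, choose an edge not in $E_k$ with an endpoint $x_{k,s}$ that
attains $t_k(a_s)$. Place a token of level $k$ on this edge.
\item If an edge $e$ has just reached $\lceil8^kq_em\rceil$ tokens of level $k$, add it to
$E_k$, and open $(e,k-1)$ and $(e,k)$ unless they are already open.
\end{enumerate}
Output $\hat a=a_\sigma$, where $\sigma$ is uniform on $\{1,\dots,m\}$ and independent of
everything else.

\emph{Cost and feasibility.}
Each level has $m$ tokens, so $\sum_{e\in E_k}q_e\le8^{-k}$ at all times. In particular
$E_k\ne E$, and $t_k$ is well defined. Since $q_em\ge1$, each ceiling at most doubles its
argument. The number of queries is thus at most $2m+\sum_{k\ge1}4\cdot4^k8^{-k}m=6m$.

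If $k\ge1$ and $e\notin E_k\cup E_{k+1}$, then $G_a\le t_k(a)\wedge t_{k+1}(a)$ at both ends of
$e$, and the coefficient of $Y_{e,k}$ in \eqref{eq:est} vanishes. Hence \eqref{eq:est} uses
only open batches. Finally, $E_K$ stays empty, so $t_K(a)=G_a(a)$.

\emph{The error.}
Define
\[
Z_k(u)=\sum_ec_e\nabla_eu\,(Y_{e,k}-\nabla_ef),\qquad
Z^*_k(x)=\sup_{u\in\calU_x}\big(|Z_{k-1}(u)|+|Z_k(u)|\big).
\]
These variables do not depend on the choices made by the algorithm. The process $Z_k$ is
linear, and $Z_k(u)$ is subgaussian with variance proxy $\calE(u)/(4^km)$. The class $\calU_x$
contains $0$, and its elements have energy at most $\rho$. Apply Lemma~\ref{lem:entropy} after
multiplying all conductances by $\rho$. It shows that the entropy integral of $\calU_x$ in the
norm $\calE^{1/2}$ is at most $C\sqrt\rho$. Dudley's inequality in its tail form
\cite[Theorem~8.1.6]{Ver} then gives, for each fixed $x$,
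\begin{equation}
\label{eq:maximal}
\big(\E Z^*_k(x)^r\big)^{1/r}\le C\,2^{-k}\sqrt{r\rho/m}.
\end{equation}

The truncations in \eqref{eq:est} telescope to $G_a$, and $\calE(G_a,f)=f(a)-f(o)$. In every
round and for every $a$, therefore,
\[
|\hat f(a)-f(a)+f(o)|\le\sum_{k=1}^K
\big(|Z_{k-1}(G_a\wedge t_k(a))|+|Z_k(G_a\wedge t_k(a))|\big).
\]
Fix a minimizer $a^*$ of $f$. In round $s$ we have $G_{a^*}\wedge t_k(a^*)\in\calU_{a^*}$ and
$G_{a_s}\wedge t_k(a_s)\in\calU_{x_{k,s}}$. As $\hat f(a_s)\le\hat f(a^*)$,
\begin{equation}
\label{eq:regret}
f(a_s)-f(a^*)\le\sum_{k=1}^K\big(Z^*_k(a^*)+Z^*_k(x_{k,s})\big).
\end{equation}
An edge $e$ receives at most $2\cdot8^kq_em$ tokens of level $k$. On every run, then,
\[
\frac1m\sum_{s=1}^mZ^*_k(x_{k,s})^r\le2\cdot8^k\sum_eq_e\sum_{x\in e}Z^*_k(x)^r .
\]
The weights on the right are deterministic. Taking expectations, and using
\eqref{eq:maximal} and $r\ge4$, we get
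\[
\big(\E Z^*_k(x_{k,\sigma})^r\big)^{1/r}\le C(4\cdot8^k)^{1/4}\,2^{-k}\sqrt{r\rho/m}
\le C\,2^{-k/4}\sqrt{r\rho/m}.
\]
The lemma follows from \eqref{eq:regret}, \eqref{eq:maximal} and Minkowski's inequality.
\end{proof}

It remains to find a design without tiny weights. We use the sparsification theorem of
\cite{CHS}, which extends \cite{BSS}: for positive semidefinite $N\times N$ matrices $B_e$,
there are $y_e\ge0$, at most $CN$ of them nonzero, with
$\sum_eB_e\preceq\sum_ey_eB_e\preceq2\sum_eB_e$.

Take a design $q$ with $\max R_q\le2R^*$. Let $B_e$ be the block-diagonal matrix of size $n+1$
whose blocks are the quadratic form $c_e(\nabla_eu)^2$ and the number $q_e$. The weights
$y_eq_e$ have sum at most $2$. They are supported on a connected spanning subgraph with at
most $Cn$ edges, and their resistances are no larger than those of $q$. Normalize them, and
average with the uniform distribution on their support. This gives a design on the subgraph
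with all weights at least $1/(Cn)$ and all resistances at most $8R^*$.

Apply Lemma~\ref{lem:alg} to this design, with $r=\max\{4,\log(1/\delta)\}$ and
$m=\lceil C(n+rR^*/\eps^2)\rceil$. By Markov's inequality, the failure probability is at most
$e^{-r}\le\delta$. Theorem~\ref{thm:half}(d), proved independently below, completes the
proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Consider an algorithm with budget $m$ that meets the requirement for the Gaussian oracle.
When $f=0$, it touches at most $2m+1$ vertices, counting its output. Some vertex $a$ is thus
untouched with probability at least $1-(2m+1)/n$. On this event, the run with the same noise
is unchanged if $f(a)$ is lowered to $-2\eps$, and then it fails. Hence $(2m+1)/n\ge3/4$, and
$m\ge n/8$.

Next let $H(\pi)>0$. Lemma~\ref{lem:family} provides $h\ge H(\pi)$ and functions $y_a$ with
minimum $0$ that satisfy the hypotheses of Lemma~\ref{lem:test}. That lemma gives
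$m\ge c\,H(\pi)\eps^{-2}\log(1/\delta)$. Take the supremum over $\pi$, and average the two
bounds. \qed

\subsection{Proof of Theorem~\ref{thm:half}}

For a design $q$, let $g_a$ be the centered potentials defined in \eqref{eq:g}. They satisfy
\eqref{eq:gfacts}.

(a) Write $\bar F=\sum_a\pi(a)F(a)$. The square root of $\hfnrm{\spec\Cov_\pi(F)}$ is the
nuclear norm of the matrix with columns $\sqrt{\pi(a)}(F(a)-\bar F)$. It therefore equals the
maximum, over orthonormal families $(\theta_a)$ in $\ell_2$, of
\begin{equation}
\label{eq:nuclear}
\sum_a\sqrt{\pi(a)}\,\langle F(a)-\bar F,\theta_a\rangle
=\sum_a\sqrt{\pi(a)}\,\calE\big(g_a,\langle F,\theta_a\rangle\big).
\end{equation}
By Bessel's inequality, $\sum_a\calE(\langle F,\theta_a\rangle)\le\sum_ec_e\ell_e^2=1$. So
\eqref{eq:nuclear} is at most $H_q(\pi)^{1/2}$, for every $q$.

Conversely, suppose that $H(\pi)>0$, and take the design of Lemma~\ref{lem:opt}. The map
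\[
F=\sum_a\sqrt{(1-\gamma)\pi(a)/H_q(\pi)}\;g_a\,\theta_a
\]
is admissible, and for it \eqref{eq:nuclear} equals $((1-\gamma)H_q(\pi))^{1/2}$. Use
$H_q\ge H$, and let $\gamma\to0$.

(b) Suppose, more generally, that all edges have length at least $s$. Taking
$F(a)=s\theta_a/\sqrt2$ in \eqref{eq:nuclear} gives
\begin{equation}
\label{eq:separated}
H(\pi)\ge\frac{s^2}2\Big(\sum_a\sqrt{\pi(a)}\,(1-\pi(a))\Big)^2 .
\end{equation}
This implies the lower bound. For the upper bound, fix a vertex $o$, and give the edge from
$a$ to $o$ the weight $\sqrt{\pi(a)}/\hfnrm{\pi}^{1/2}$. These weights have sum at most $1$, so
there are designs that dominate them up to a factor arbitrarily close to $1$. By the triangle
inequality, $H_q(\pi)\le\sum_a\pi(a)R_q(a,o)$. In the limit, this is at most $\hfnrm{\pi}$.

(c) Let $X_1,\dots,X_m$ be the sample, and let $\bar g=\frac1m\sum_ig_{X_i}$. A $1$-Lipschitz
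$u$ has $\calE(u)\le1$, so
$\int u\,d(\widehat\pi_m-\pi)=\calE(\bar g,u)\le\calE(\bar g)^{1/2}$. The $g_{X_i}$ are independent
and centered, so $\E\,\calE(\bar g)=H_q(\pi)/m$. Kantorovich duality and Jensen's inequality
give the claim.

(d) The first inequality is immediate from \eqref{eq:H}. For the second, fix $o$. The
triangle inequality and the minimax theorem give
\[
R^*\le2\inf_q\max_\pi\sum_a\pi(a)R_q(a,o)=2\max_\pi\inf_q\sum_a\pi(a)R_q(a,o).
\]
If $\pi'$ is the average of $\pi$ and the point mass at $o$, then
$\sum_a\pi(a)R_q(a,o)\le4H_q(\pi')$. Hence $R^*\le8H^*$. \qed

\subsection{Proof of Theorem~\ref{thm:lip}}

By \eqref{eq:separated}, the uniform distribution $\upsilon$ on $N\ge2$ points at mutual
distance at least $s$ satisfies
\begin{equation}
\label{eq:uniform}
H(\upsilon)\ge s^2N/8 .
\end{equation}
In particular, if $\Phi_s(A)<\infty$, then $A$ has a finite maximal $s$-separated subset.

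\paragraph{Upper bound.}
We may assume that $\Phi_{\eps/2}(A)<\infty$. Let $V$ be a maximal $\eps/2$-separated subset of
$A$. Then $\min_Vf\le f(a)+\eps/2$ for every $a\in A$. If $|V|=1$, no query is needed.
Otherwise $|V|\le32\Phi_{\eps/2}(A)/\eps^2$ by \eqref{eq:uniform}. The complete graph on $V$ has
$H^*\le\Phi_{\eps/2}(A)$, since extra vertices and edges cannot increase $H(\nu)$. Apply
Theorem~\ref{thm:upper} to this graph, with accuracy $\eps/2$.

\paragraph{Lower bound.}
Put $s=50\eps$. Let $\nu_0$ have as its support an $s$-separated set $V\subseteq A$ of $N\ge2$
points, and let $\nu=(\nu_0+\upsilon)/2$. By \eqref{eq:H} and \eqref{eq:uniform},
\[
H(\nu)\ge\tfrac14\max\{H(\nu_0),\,s^2N/8\}.
\]
Apply Lemma~\ref{lem:family} to $\nu$ on the complete graph on $V$. The map
$\Psi(x)=(\sqrt{w_ar_a}\,y_a(x))_{a\in V}$ is $1$-Lipschitz from $V$ to the Euclidean space
$\R^V$. By Kirszbraun's theorem, it has a $1$-Lipschitz extension to $X$. Compose the
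extension with the nearest-point projection onto the convex hull of $\Psi(V)$, and use the
result to define the $y_a$ on $X$. The properties $0\le y_a\le1$, $y_a(a)=0$ and
\eqref{eq:family} then hold on all of $X$.

We have $w_a\ge\nu(a)/2\ge1/(4N)$ and $r_a\ge h\ge s^2N/32$, so $w_ar_a\ge s^2/128$. Each
$f_a=4\eps y_a$ therefore has Lipschitz constant at most $4\sqrt{128}\,\eps/s<1$. It vanishes
at $a\in A$. Lemma~\ref{lem:test} now gives
$m^*(A;\eps,\delta)\ge c\,H(\nu_0)\eps^{-2}\log(1/\delta)$. Take the supremum over $\nu_0$. \qed

\subsection{Proof of Theorem~\ref{thm:prior}}

\paragraph{Upper bound.}
Let $\nu$ be admissible in the definition of $H_{\eps/2,\delta/4}(\pi)$. If $\nu$ is a point
mass, output its atom. Otherwise, take a design on the support of $\nu$ with
$H_q(\nu)\le2H(\nu)$, and a point $o$ of the support with $\sum_a\nu(a)R_q(a,o)\le4H(\nu)$. The
set $A=\{a:R_q(a,o)\le16H(\nu)/\delta\}$ has $\nu(A)\ge1-\delta/4$.

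Let $\nu'$ be supported in $A$. By Theorem~\ref{thm:half}(a) and Kirszbraun's theorem,
$H(\nu')$ does not change if it is computed in the complete graph on the support of $\nu$. The
triangle inequality for $R_q$ then gives $H(\nu')\le16H(\nu)/\delta$. So
$\Phi_{\eps/4}(A)\le16H(\nu)/\delta$.

Apply Theorem~\ref{thm:lip} to $A$, with parameters $\eps/2$ and $\delta/2$. The resulting
algorithm has $p\le\delta/2$, for accuracy $\eps$, at every point within $\eps/2$ of $A$. These
points have $\pi$-mass at least $1-\delta/2$, so $\int p\,d\pi\le\delta$. Take the infimum over
$\nu$.

\paragraph{Lower bound.}
Let an algorithm with budget $m$ satisfy $\int p\,d\pi\le\delta$. The set $A=\{p\le1/4\}$ is
nonempty and has $\pi(A)\ge1-4\delta$. Theorem~\ref{thm:lip} gives
$\Phi_{50\eps}(A)\le Cm\eps^2$. Let $\nu$ be the image of $\pi$ under a nearest-point map to a
maximal $50\eps$-separated subset of $A$. Then
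$H_{50\eps,4\delta}(\pi)\le H(\nu)\le\Phi_{50\eps}(A)$. \qed

\subsection{Proof of Corollary~\ref{cor:cube}}

(a) By Theorem~\ref{thm:lip}, $\Phi_{50\eps}(X)\le Cm\eps^2$. Map $\pi$ and the sample to a
maximal $50\eps$-separated subset of $X$ by a nearest-point map, and let $\nu$ be the image of
$\pi$. By Theorem~\ref{thm:half}(c),
\[
\E\,W_1(\widehat\pi_m,\pi)\le100\eps+\sqrt{H(\nu)/m}\le C\eps .
\]

(b) For the uniform distribution on the cube, $\E\,W_1(\widehat\pi_m,\pi)$ is at least of the
stated order. This is elementary for $D=1$, and is due to \cite{AKT} for $D=2$ and to
\cite{Dud} for $D\ge3$. Part (a) gives the lower bounds.

For the upper bounds, let constants depend on $D$, and assume that $m$ is large. Use the
nearest-neighbor grid of mesh $1/N$, where $N^D$ is a small multiple of $m$. Restricting $f$
to the grid costs $O(1/N)$. With unit conductances, the largest resistance in the grid is
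$O(N)$, $O(\log N)$ or $O(1)$ for $D=1$, $D=2$ or $D\ge3$, respectively \cite{CRRST,LP}. Under
the uniform design, these are multiplied by $|E|/N^2=O(N^{D-2})$. So $H^*$ is $O(1)$,
$O(\log N)$ or $O(N^{D-2})$. Theorem~\ref{thm:upper} gives accuracy $O(1/N+\sqrt{H^*/m})$, which
has the stated order. \qed

\appendix

\section{Auxiliary lemmas for the lower bounds}
\label{app:lower}

Fix a graph and a distribution $\pi$ on its vertices. For a design $q$, define the
\emph{centered potential} $g_a$ by
\begin{equation}
\label{eq:g}
\calE(g_a,u)=u(a)-\sum_b\pi(b)u(b)\quad\text{for all }u,\qquad\sum_b\pi(b)g_a(b)=0 .
\end{equation}
The difference $g_a-g_b$ is the voltage of a unit current from $a$ to $b$. It is maximal at
$a$, and both its oscillation and its energy equal $R_q(a,b)$. Hence
\begin{equation}
\label{eq:gfacts}
\sum_a\pi(a)g_a=0,\qquad g_a(a)=\calE(g_a),\qquad H_q(\pi)=\sum_a\pi(a)\calE(g_a).
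\end{equation}

\begin{lemma}
\label{lem:opt}
For every $\gamma\in(0,1)$ there is a design $q$ such that, for all $e\in E$,
\[
(1-\gamma)\sum_a\pi(a)(\nabla_eg_a)^2\le H_q(\pi)\,\ell_e^2 .
\]
\end{lemma}

\begin{proof}
Minimize $H_q(\pi)$ over the designs $q_e=\gamma/|E|+(1-\gamma)q'_e$, where $q'$ is an arbitrary
probability vector. Put $b_e=\ell_e^{-2}\sum_a\pi(a)(\nabla_eg_a)^2$. Differentiating the inverse
Laplacian gives $\partial H_q(\pi)/\partial q_e=-b_e$, and \eqref{eq:gfacts} gives
$\sum_eq_eb_e=H_q(\pi)$. At the minimum,
$b_e\le\sum_{e'}q'_{e'}b_{e'}\le H_q(\pi)/(1-\gamma)$ for every $e$.
\end{proof}

\begin{lemma}[A hard family]
\label{lem:family}
Let $H(\pi)>0$. There are numbers $h\ge H(\pi)$ and $r_a\ge h$, a probability vector $w$ with
$w_a\ge\pi(a)/2$, and functions $y_a\colon V\to[0,1]$ with $y_a(a)=0$, such that for every
vertex $x$ and every edge $e$,
\begin{equation}
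\label{eq:family}
\sum_aw_ay_a(x)=\frac12,\qquad\sum_aw_ar_a(\nabla_ey_a)^2\le\ell_e^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $q$ from Lemma~\ref{lem:opt} with $\gamma=1/2$, and set
\[
h=H_q(\pi),\quad r_a=\sum_b\pi(b)R_q(a,b),\quad w_a=\frac{\pi(a)r_a}{2h},\quad
y_a=\frac{g_a(a)-g_a}{r_a}.
\]
By \eqref{eq:gfacts}, we have $r_a=\calE(g_a)+h$ and $\sum_aw_a=1$, and the first part of
\eqref{eq:family} holds. The second part is Lemma~\ref{lem:opt}. Finally,
$g_a=\sum_b\pi(b)(g_a-g_b)$ is maximal at $a$ and has oscillation at most $r_a$. So
$0\le y_a\le1$.
\end{proof}

The next lemma applies both to graphs and to the Lipschitz setting.

\begin{lemma}
\label{lem:test}
Let $w$ be a finite probability vector, let $r_a\ge h>0$, and let $y_a$ be $[0,1]$-valued
functions that satisfy \eqref{eq:family} at every point and on every edge. Put $f_a=4\eps y_a$.
Suppose that an algorithm with budget $m$ has $\PP(f_a(\hat a)>\eps)\le\delta\le1/4$ under the
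Gaussian oracle for $f_a$, for every $a$. Then $m\ge c\,h\,\eps^{-2}\log(1/\delta)$.
\end{lemma}

\begin{proof}
Draw $a$ from $w$. Let $\PP_0$ be the joint law of $a$ and a run of the algorithm on the zero
function. Let $\PP_1$ be the joint law of $a$ and a run on $f_a$. Under $\PP_0$, the run is
independent of $a$. The chain rule for relative entropy and \eqref{eq:family} give
\[
D_{\mathrm{KL}}(\PP_0\Vert\PP_1)\le m\,\sup_e\sum_aw_a\frac{(\nabla_ef_a)^2}{2\ell_e^2}
\le\frac{8\eps^2m}{h}.
\]
Under $\PP_0$, the variable $y_a(\hat a)\in[0,1]$ has mean $1/2$, so it exceeds $1/4$ with
probability at least $1/3$. Under $\PP_1$, this event has probability at most $\delta$. By data
processing, the divergence is at least
\[
\frac13\log\frac1{3\delta}+\frac23\log\frac2{3(1-\delta)}\ \ge\ c\log\frac1\delta .\qedhere
\]
\end{proof}

\section{Fixed designs and cover times}
\label{app:nonadaptive}

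For comparison, we record the cost of not adapting. The argument is a standard Gaussian
computation. Let the lengths be $1$. Let $\zeta$ be the Gaussian free field of a design $q$,
that is, the centered Gaussian process with covariance $G_a(b)$, and put
$\gamma_q=\E\max_a\zeta(a)$. By \cite{DLP}, $\gamma_q^2$ is within universal constants of the
cover time of the walk with weights $q$.

\begin{proposition}
Suppose that every edge $e$ is queried exactly $mq_e\in\N$ times, with Gaussian noise. The
minimax value of $\E f(\hat a)-\min f$ lies between $(1-2^{-1/2})\gamma_q/\sqrt m$ and
$\gamma_q/\sqrt m$.
\end{proposition}

\begin{proof}
Normalize $f(o)=0$. The least-squares estimate $\tilde f$ is a sufficient statistic, and has
the law of $f+\zeta/\sqrt m$. Its minimizer has expected error at most $\gamma_q/\sqrt m$.

For the lower bound, draw $f$ as an independent copy of $\zeta/\sqrt m$. Then
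$\E\min f=-\gamma_q/\sqrt m$. The posterior mean $\tilde f/2$ has the law of $\zeta/\sqrt{2m}$,
so every rule has $\E f(\hat a)\ge-\gamma_q/\sqrt{2m}$.
\end{proof}

\end{document}
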